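# A One-Point Proof of the GrassCaré Loss Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grassmannian, Poincaré Disk, Stochastic Neighbor Embedding, Loss Bounds.

**Abstract:** This paper gives a three-line proof of the bound of Li and Pimentel-Alarcón (2023) on the optimal loss of their GrassCaré embedding. Sending all $N$ subspaces to one point of the Poincaré disk has loss $\log(N-1)$, which is already below their bound. The original proof normalizes the embedding probabilities over all pairs, whereas the definition of the loss normalizes them row by row, so we also treat the former convention. There the stated bound is false. The one-point argument repairs it with the best possible additive constant, and a second short argument gives a valid bound that rewards well-separated clusters.

## 1 INTRODUCTION

Collections of subspaces arise in clustering, tracking and matrix completion, and they are hard to draw. The GrassCaré embedding of Li and Pimentel-Alarcón (2023) represents $N$ subspaces by $N$ points of the Poincaré disk, chosen to minimize a cross-entropy loss. Their main theorem bounds the optimal loss by a logarithmic term plus a term that measures how well the subspaces cluster. Their argument places the clusters on a circle, bounds the resulting hyperbolic distances from both sides, estimates a normalizing sum, and then estimates the probabilities between clusters.

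We show that none of these steps is needed. The theorem follows, with all its hypotheses and constants unchanged, from evaluating the loss when all the points coincide. This proof uses no geometry and gives a strictly smaller bound.

One point needs care. Equation (4) of the source defines the embedding probabilities with one normalizing sum per row, but its equation (8), inside the proof, uses a single sum over all pairs. Theorem 1 below is the source's theorem for the loss as defined. For the other loss the same inequality has counterexamples, so it admits no proof. Theorems 2 and 3 supply correct replacements, and neither is used to prove Theorem 1.

**Paper Organization.** Section 2 describes two uses of the bounds, and Section 3 credits earlier work. Section 4 fixes the notation. Section 5 contains the theorems, each followed by its proof. Section 6 gives the counterexamples, and Section 7 discusses the scope of the results.

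## 2 APPLICATIONS

**Calibrating the Loss.** The one-point embedding ignores the data, so its loss is a natural baseline for any computed embedding. This baseline is $\log(N-1)$ under row normalization and $\log(N(N-1))$ under pair normalization.

**Ruling Out Collapse.** For clusters of equal size that are sufficiently well separated, the bound in Theorem 3 lies strictly below this baseline. It then certifies that the one-point embedding is not optimal.

## 3 PRIOR WORK

Row normalization goes back to the Stochastic Neighbor Embedding (SNE) of Hinton and Roweis (2002). Pair normalization is used in symmetric SNE and t-SNE (Van der Maaten and Hinton, 2008). Shaham and Steinerberger (2017) bound the optimal SNE loss by testing an embedding that sends each cluster to one point of a line or a lattice. Li and Pimentel-Alarcón (2023) adapt this idea to a circle in the Poincaré disk. Theirs is the only earlier argument for Theorem 1 that we know of, and all our comments refer to that 2023 text. Our Theorem 3 borrows the circle and lattice constructions from these two papers.

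Comparison with the one-point embedding is also not new. Li and Mossel (2026) use it to show that t-SNE optima nearly collapse on certain high-dimensional data, and they note that it is optimal for equidistant data. The observation here is that this comparison alone proves the GrassCaré bound.

## 4 SETUP AND FORMULATION

Equations (1)–(4) are numbered as in the source. Let $\mathbb U_1,\dots,\mathbb U_N$ belong to the Grassmannian $\mathbb G(m,r)$ of $r$-dimensional subspaces of $\mathbb R^m$, and let $U_1,\dots,U_N$ be orthonormal bases for them. Writing $\sigma_\ell$ for the $\ell$th singular value, their distances are

$$d_{\mathbb G}(\mathbb U_i,\mathbb U_j):=\Big(\sum_{\ell=1}^r\arccos^2\sigma_\ell(U_i^\top U_j)\Big)^{1/2}.\tag{1}$$

An *embedding* is a list $p_1,\dots,p_N$ of points in the open unit disk $\mathbb D$. Points may coincide, as they do in the source's own proof. Distances in $\mathbb D$ are

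$$d_{\mathbb D}(p,p'):=\operatorname{arcosh}\Big(1+\frac{2\|p-p'\|^2}{(1-\|p\|^2)(1-\|p'\|^2)}\Big).\tag{2}$$

Fix bandwidths $\gamma_1,\dots,\gamma_N>0$ and a parameter $\beta>0$. For $i\ne j$ define

$$[P_{\mathbb G}]_{ij}:=\frac{a_{ij}+a_{ji}}{2N},\qquad a_{ij}:=\frac{\exp(-d_{\mathbb G}(\mathbb U_i,\mathbb U_j)^2/2\gamma_i^2)}{\sum_{k\ne i}\exp(-d_{\mathbb G}(\mathbb U_i,\mathbb U_k)^2/2\gamma_i^2)},\tag{3}$$

$$[P_{\mathbb D}]_{ij}:=\frac{\exp(-d_{\mathbb D}(p_i,p_j)^2/\beta)}{Z_i},\qquad Z_i:=\sum_{k\ne i}\exp(-d_{\mathbb D}(p_i,p_k)^2/\beta).\tag{4}$$

Since $\sum_{j\ne i}a_{ij}=1$ for each $i$, the entries of $P_{\mathbb G}$ sum to one. The *loss* is

$$\mathcal L:=-\sum_{i\ne j}[P_{\mathbb G}]_{ij}\log[P_{\mathbb D}]_{ij},$$

and $\mathcal L^*$ is its infimum over all embeddings. Replacing the denominator $Z_i$ in (4) by $Z_1+\dots+Z_N$ gives the *pair-normalized loss* $\widetilde{\mathcal L}$, with infimum $\widetilde{\mathcal L}^*$.

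## 5 MAIN THEORETICAL RESULTS AND PROOFS

We begin with the theorem of the source.

**Theorem 1** (Li and Pimentel-Alarcón, 2023). *Let $N>3$, $\gamma:=\min_i\gamma_i$ and $\Gamma:=\max_i\gamma_i$. Partition the subspaces into clusters $\mathcal U_1,\dots,\mathcal U_K$, each with at least $n_K$ members, for an integer $n_K>1$. Put*

$$\delta:=\frac1{\sqrt2\gamma}\max_k\max_{\mathbb U_i,\mathbb U_j\in\mathcal U_k}d_{\mathbb G}(\mathbb U_i,\mathbb U_j),\qquad \Delta:=\frac1{\sqrt2\Gamma}\min_{k\ne\ell}\ \min_{\mathbb U_i\in\mathcal U_k,\,\mathbb U_j\in\mathcal U_\ell}d_{\mathbb G}(\mathbb U_i,\mathbb U_j),$$

$$\Phi:=\operatorname{arcosh}\Big(1+\frac{2\sin(\pi/K)}{0.75^2}\Big),\qquad D:=N(n_K-1)+N(N-n_K)e^{-\Phi^2/\beta}.$$

*Then*

$$\mathcal L^*<B:=\log D+\frac{5e^{\delta^2-\Delta^2}}{\beta(n_K-1)}.\tag{5}$$

*Proof.* Take $p_1=\dots=p_N=0$. By (4), $[P_{\mathbb D}]_{ij}=1/(N-1)$ for all $i\ne j$. The entries of $P_{\mathbb G}$ sum to one and $D\ge N(n_K-1)\ge N$, so

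$$\mathcal L^*\le\log(N-1)<\log D\le B.\qquad\square$$

In particular, the second term of (5) can be deleted. This completes the proof of the main theorem.

We now turn to pair normalization. From here on we keep the notation of Theorem 1 and assume $K\ge2$. Then $0<\Phi\le\operatorname{arcosh}(41/9)=\log9<\sqrt5$.

**Theorem 2.** *The pair-normalized loss satisfies*

$$\widetilde{\mathcal L}^*\le\log\big(N(N-1)\big)<\log D+\Phi^2/\beta.$$

In words, changing the normalization costs an additive constant smaller than $5/\beta$. Section 6 shows that $\Phi^2/\beta$ cannot be replaced by any smaller constant, even if the second term of (5) is added back.

*Proof.* The one-point embedding gives every ordered pair probability $1/(N(N-1))$, which proves the first inequality. The second follows from $De^{\Phi^2/\beta}>N(n_K-1)+N(N-n_K)=N(N-1)$. $\square$

The last result is a bound that improves as the clusters separate. It holds for both losses.

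**Theorem 3.** *Let $M$ be the size of the largest cluster, and put*

$$D_s:=N(M-1)+N(N-M)e^{-s^2/\beta},\qquad \varphi:=\operatorname{arcosh}\Big(1+\frac{2\sin^2(\pi/K)}{0.75^2}\Big).$$

*For both $(s,C)=(\varphi,5)$ and $(s,C)=(\Phi,45)$,*

$$\max\{\mathcal L^*+\log N,\ \widetilde{\mathcal L}^*\}<\log D_s+\frac{C(N-n_K)e^{\delta^2-\Delta^2}}{\beta(n_K-1)}.\tag{6}$$

When all clusters have size $n_K$ we have $D_\Phi=D$, so the second choice keeps the logarithmic term of (5) exactly. The first choice is what the source's construction gives after three corrections:

- Adjacent points on its circle are at Euclidean distance $\sin(\pi/K)$, and (2) squares this distance.
- Its estimate of the normalizing sum requires an upper bound on the cluster sizes.
- Its final estimate of $[P_{\mathbb G}]_{ij}$ contains one factor $1/N$ too many.

*Proof.* Suppose that $z_1,\dots,z_K\in\mathbb D$ have all pairwise distances in $[s,\sqrt C)$, and send cluster $\mathcal U_k$ to $z_k$. For $\mathbb U_i\in\mathcal U_k$,

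$$Z_i\le|\mathcal U_k|-1+(N-|\mathcal U_k|)e^{-s^2/\beta}\le D_s/N.$$

Expanding the logarithm in each loss gives

$$\max\{\mathcal L+\log N,\ \widetilde{\mathcal L}\}\le\log D_s+\frac1\beta\sum_{i\ne j}[P_{\mathbb G}]_{ij}\,d_{\mathbb D}(p_i,p_j)^2<\log D_s+\frac{C\varepsilon}\beta,$$

where $\varepsilon>0$ is the mass that $P_{\mathbb G}$ puts on pairs from different clusters. There are at most $N(N-n_K)$ such ordered pairs. For each of them, $a_{ij}$ has numerator at most $e^{-\Delta^2}$ and denominator at least $(n_K-1)e^{-\delta^2}$. Hence $\varepsilon\le(N-n_K)e^{\delta^2-\Delta^2}/(n_K-1)$, which gives (6). It remains to find the points $z_k$.

For $(\varphi,5)$, space them evenly on the circle $\|z\|=1/2$. Their Euclidean distances lie in $[\sin(\pi/K),1]$, so by (2) their hyperbolic distances lie in $[\varphi,\log9]$.

For $(\Phi,45)$, map $\mathbb R^2$ to $\mathbb D$ by $u\mapsto\tanh(\|u\|/2)\,u/\|u\|$, with $0\mapsto0$. Let $u,v$ have norms $x,y$ and form an angle $\theta$. Let $d$ be the hyperbolic distance between their images, and put $\lambda=(1+\cos\theta)/2$. The hyperbolic and Euclidean laws of cosines read

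$$\cosh d=\lambda\cosh(x-y)+(1-\lambda)\cosh(x+y),\qquad\|u-v\|^2=\lambda(x-y)^2+(1-\lambda)(x+y)^2.$$

The function $t\mapsto\cosh\sqrt t$ is increasing and convex on $[0,\infty)$, as its power series shows. Therefore $\|u-v\|\le d\le x+y$.

Now take the images of any $K$ points of a $\lceil\sqrt K\rceil\times\lceil\sqrt K\rceil$ square grid with spacing $\Phi$, centered at the origin. Each grid point has norm less than $\Phi\sqrt{K/2}$, so the pairwise distances satisfy

$$\Phi^2\le d^2<2K\Phi^2\le4K(\cosh\Phi-1)=\tfrac{128}9K\sin(\pi/K)\le\tfrac{128\pi}9<45.\qquad\square$$

## 6 EXAMPLES

We now show that (5) fails for $\widetilde{\mathcal L}^*$. Under pair normalization both matrices are probability distributions on ordered pairs. Their KL-divergence is nonnegative, so

$$\widetilde{\mathcal L}^*\ge H:=-\sum_{i\ne j}[P_{\mathbb G}]_{ij}\log[P_{\mathbb G}]_{ij}.\tag{7}$$

In both examples all bandwidths equal $\gamma$, and each cluster consists of copies of one subspace, so $\delta=0$. Since $H$ and $B$ are continuous in the subspaces, the violations persist when the copies are perturbed to be distinct.

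**Unequal Clusters.** Fix $K$ distinct subspaces and $n_K=n\ge2$. Take $n$ copies of each of the first $K-1$, and $M=N-(K-1)n$ copies of the last. For $i\ne j$ in the last cluster, (3) gives

$$\frac1{N(N-1)}\le[P_{\mathbb G}]_{ij}\le\frac1{N(M-1)}.$$

Keep only these pairs in (7) and let $N\to\infty$. Then

$$H\ge\frac{M(M-1)}{N(N-1)}\log\big(N(M-1)\big)=2\log N-o(1),\qquad\log D=2\log N-\frac{\Phi^2}\beta+o(1).$$

Consequently,

$$\liminf_{N\to\infty}\,(\widetilde{\mathcal L}^*-B)\ge\frac{\Phi^2}\beta-\frac5{\beta(n-1)}.$$

Since $n$ is arbitrary, (5) fails for $\widetilde{\mathcal L}^*$ for every $K\ge2$ and $\beta>0$, and the constant in Theorem 2 is optimal.

**Equal Clusters.** Take $\beta=1$, $K=2$, and $n=n_K$ copies of each of two subspaces at distance $\sqrt2\gamma$. Then $\Delta=1$ and $\Phi=\log9$. Every entry of $P_{\mathbb G}$ is at most $1/(N(n-1+n/e))$, so (7) gives

$$\widetilde{\mathcal L}^*-\log D\ge\log\frac{n-1+n/e}{n-1+ne^{-(\log9)^2}}.$$

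For $n=10$ the right side exceeds $0.33$, while the second term of (5) is $5/(9e)<0.21$. Thus equal cluster sizes do not rescue the inequality. As $n\to\infty$ the right side tends to a positive limit, so the extra factor of order $N$ in (6) is necessary.

## 7 CONCLUSIONS AND LIMITATIONS

The GrassCaré bound follows in full from one evaluation of the loss. The proof also exposes a limitation of that bound: an embedding that ignores the data satisfies it, so it cannot by itself certify an accurate visualization. Under pair normalization the bound is false, and Theorems 2 and 3 replace it. We have not optimized the constants in Theorem 3. All these results concern the optimal value of the loss. They give no guarantee for the output of gradient descent, and they do not affect the experiments reported in the source.
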